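\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{sigmodel}{Signal Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Exact Steady-State Error of Dynamic Compressed Sensing, and a Stable Filter That Attains It Without a Signal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study causal estimation of a slowly changing $m$-dimensional signal from $n=o(m)$ noisy Gaussian measurements per frame, with $n=1$ allowed. The coordinates are independent copies of a general stationary process. We find the steady-state minimum mean squared error in closed form as $m\to\infty$. We also give a filter of cost $O(nm)$ per frame that comes arbitrarily close to this error without knowing the signal law, the noise level or the initial state. For sub-Gaussian signals its guarantee holds simultaneously at exponentially many frames. Finally, for a very sparse random walk with $S$ nonzero coefficients and $S_a$ additions and removals per frame, we show that not knowing the support multiplies the innovation variance of the genie-aided Kalman filter by asymptotically $(m/S)^{2S_a/n}$.
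\end{abstract}

\section{Introduction}

Suppose that a long sparse vector changes slowly, in its support and in its values, and must be estimated causally from a few noisy linear measurements per frame. Vaswani \cite{kfcs} posed this as a causal minimum mean squared error (MMSE) problem and proposed KF-CS for it. The benchmark was the genie-aided Kalman filter (KF), which is told the support. The stability theorem of \cite{kfcs} assumes bounded noise, a correct initial support, no removals, and enough measurements for compressed sensing (CS) to succeed on each frame alone. That paper asks for stability under weaker assumptions, and notes that a realistic signal model is hard to learn. Three questions lie behind it. {\em What is the causal MMSE in steady state? Can a fast filter reach it and stay there? How far is it from the genie's error?}

For a single frame with a known prior, the MMSE is given by the replica formula \cite{reeves,barbier}. Approximate message passing (AMP) \cite{dmm} attains it for some parameters. For the others, no polynomial-time method is known.

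In this work we answer the three questions for slowly changing signals. Let $\alpha m$ measurements with noise variance $\sigma^2$ be taken per unit time. Let $C(\gamma)$ be the steady-state filtering error of {\em one} coordinate observed in white noise at signal-to-noise ratio (SNR) $\gamma$. We prove that the steady-state MMSE per coordinate converges to
\begin{equation}
\Err_*=\min_{\gamma>0}\ \frac{\alpha}{\gamma}\exp\Big(\frac{\gamma}{\alpha}\big(\sigma^2+C(\gamma)\big)-1\Big)-\sigma^2 .
\label{formula}
\end{equation}
No Markov or mixing assumption is made, nothing is known initially, and time goes to infinity before $m$ does. We then show that one explicit family of filters approaches $\Err_*$ for every signal law and all $\alpha,\sigma>0$. Its only special requirement is that the columns of the sensing matrix be switched on gradually at the start. The formula also covers the genie-aided KF, which gives the exact price of not knowing the support.

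The closest algorithm is DCS-AMP of Ziniel and Schniter \cite{ziniel}. It assumes a parametric Markov prior and is compared with the support-aware estimator by simulation. Stability theorems are known for modified-CS \cite{modcs,zhan} and for $\ell_1$ dynamic filtering \cite{charles}; see the review \cite{review}. They assume restricted isometry in every frame, and hence $n>S$, and they do not identify the optimal error. Other related work treats sequential Monte Carlo \cite{sejdinovic}, online recovery of a static signal \cite{rossi}, and random Riccati recursions \cite{vakili}. The last of these concerns the linear Gaussian case of our problem.

We use several ideas from elsewhere. A well decoded region can propagate in spatially coupled codes and sensing matrices \cite{kru,krzakala,djm}, and can be followed with a window \cite{iyengar}. Here the coupling comes from the signal's own time correlation. Our residual is a variant of the AMP residual, and we analyze it by Gaussian conditioning \cite{bolthausen,bayati}. Standard analyses of AMP cover a fixed \cite{bayati,jm}, slowly growing \cite{rush} or polynomial \cite{liwei} number of iterations. We change the correction term so that approximation errors cannot accumulate over time. Learning a denoiser from independent noisy targets is the idea of \cite{n2n}, and learned denoisers are used in static AMP in \cite{mazhu}. Integrating an algorithm's error over SNR to obtain a converse follows \cite{deshpande,barbier}. Our removal of the start-up phase uses the information bound on selection bias of \cite{russo}.

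{\em The rest of the paper is arranged as follows.} Sec.~\ref{filter} gives the signal models and the filter. Sec.~\ref{analysis} analyzes one residual step and an associated scalar problem. Sec.~\ref{stability} contains the stability and optimality theorems. Sec.~\ref{genie} makes the comparison with the genie, and Sec.~\ref{conclusions} concludes. Proofs are in the Appendix.

\subsection{Notation and Problem Definition}

A prime denotes transposition and logarithms are natural. For vectors of {\em any} length we write
\[
\langle v,w\rangle:=v'w/m,\qquad \|v\|^2:=\langle v,v\rangle .
\]
The usual Euclidean and spectral norms are written $\|\cdot\|_2$.

Frame $t=1,2,\dots$ is taken at time $th$, where $h:=n/(\alpha m)$. The observation is
\begin{equation}
y_t=A_tx_t+w_t,\qquad w_t\sim\n(0,\sigma^2I).
\label{obs}
\end{equation}
The known $n\times m$ matrix $A_t$ has i.i.d.\ $\n(0,1/m)$ entries. All matrices and noise vectors are independent of each other and of the signal and side information. The numbers $\alpha,\sigma>0$ are fixed, and $n=n(m)\ge1$ is any sequence with $n/m\to0$.

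\section{The Windowed Residual Filter}
\label{filter}

\subsection{Signal Model}

\begin{sigmodel}
\label{general}
Let $(X(u),\Theta(u))$, $u\in\mathbb R$, be a jointly stationary pair of measurable real processes. Assume that $X(0)$ has moments of all orders and that
\[
\omega(d):=\sup_{|u|\le d}\big(\E(X(u)-X(0))^2\big)^{1/2}\to0\quad\text{as }d\to0 .
\]
Let $(X_i,\Theta_i)$, $i\le m$, be independent copies. Put $\X=(X_1,\dots,X_m)$ and $x_t=\X(th)$. The paths $\Theta_i$ are side information given to the filter. We write $\mu_2:=\E X(0)^2$.
\end{sigmodel}

The main case is $\Theta\equiv0$. We allow side information so that the genie is covered too. The following special case is the random walk of \cite{kfcs}, with additions and removals at random times.

\begin{sigmodel}
\label{walk}
Each coordinate enters the support at rate $\nu$ and leaves it at rate $\mu$, as a stationary two-state Markov chain. While in the support it follows a standard Brownian motion started from zero at its latest addition. Otherwise it is zero. With $\rho:=\nu/(\nu+\mu)$, the mean support size is $S:=\rho m$. The mean number of additions per frame, and also of removals, is $S_a:=\mu Sh$.
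\end{sigmodel}

\begin{definition}[Define $\Err_m$]
Let $\mathcal D_t$ consist of the side information and $(A_j,y_j)_{j\le t}$. The steady-state MMSE is
\[
\Err_m:=\lim_{t\to\infty}\E\|x_t-\E[x_t\mid\mathcal D_t]\|^2 .
\]
The sequence is nonincreasing by stationarity, so the limit exists.
\end{definition}

\subsection{The Algorithm}

The filter has one integer parameter $\ell\ge2$. Put $\eta:=2^{-\ell}$ and $L:=\ell2^\ell$. {\em Block} $b\ge1$ consists of the frames with $(b-1)\eta<th\le b\eta$. Number its scalar measurements consecutively. For $j=1,\dots,L$, those congruent to $j$ modulo $\ell L$ form its $j$th {\em held-out group}. Stack the others as $(A_{(b)},y_{(b)})$, and let $\delta_bm$ be their number. Thus $\delta_b\to(1-1/\ell)\alpha\eta$, uniformly in $b$.

\noindent{\em Start-up.} Column $i$ of the sensing matrix is set to zero before block $b_i:=\lceil i\ell L/m\rceil$. Equivalently, (\ref{obs}) is applied to the {\em masked signal}, whose $i$th entry is zero before block $b_i$. The filter computes with the full Gaussian matrices. All columns are on by time $\ell^2$, and no extra measurements are taken.

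At the end of block $k=1,2,\dots$, perform the following {\em step $k$}.
\begin{enumerate}
\item {\em Grouping.} Call coordinate $i$ {\em mature} if $b_i\le k-L$. Its label is the list of the numbers $(z_b^{k-1})_i$, $k-L\le b<k$, from the previous step, each rounded to a multiple of $1/L$ and clipped to $[-L^2,L^2]$. Let $\Pi_k$ be the orthogonal projection that averages a vector over mature coordinates with equal labels and sets the other coordinates to zero.

\item For each block $b\ge1$ with $k-L<b\le k$, do the following.
\begin{enumerate}
\item {\em Regression.} Let $(\tilde A,\tilde y)$ be held-out group $k-b+1$ of block $b$, with $\tilde N$ rows. Set
\[
\xhat_b^k=(m/\tilde N)\,\Pi_k\tilde A'\tilde y .
\]
\item {\em Residual.} Draw a fresh standard Gaussian vector $\zeta$ and set
\begin{equation}
r_b^k=y_{(b)}-A_{(b)}\xhat_b^k+\pi+\zeta/\ell .
\label{res}
\end{equation}
Here $\pi$ is the vector in the span of the earlier residuals $r_b^j$, $b\le j<k$, that satisfies
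\begin{equation}
\langle\pi,r_b^j\rangle=\delta_b\langle z_b^j-\xhat_b^k,\ \xhat_b^k\rangle,\qquad b\le j<k .
\label{corr}
\end{equation}
\item {\em Back-projection.} Set $z_b^k=\xhat_b^k+\delta_b^{-1}A_{(b)}'r_b^k$.
\end{enumerate}

\item {\em Output.} At every frame $t$ of block $k+1$, let $\xhat_t$ be the projection of $\xhat_k^k$ on the ball $\{\|x\|\le\ell\}$. (In block 1 output zero.)
\end{enumerate}

\begin{remark}
For large $m$, the vectors $\zeta$ make the residuals of a block linearly independent almost surely, so $\pi$ is well defined. It is zero when $b=k$.
\end{remark}

\begin{remark}
The matrix--vector products dominate the cost, which is $O(Lnm)$ per frame on average. Only the last $L$ blocks are stored. Neither cost nor memory grows with time.
\end{remark}

\subsection{Discussion of the Signal Model}

The condition $h\to0$ expresses slow change of both the support and the values. In Signal Model \ref{walk} it gives $n/S\to0$, so a single frame is useless even when the support is known. Unlike \cite{kfcs}, we redraw the matrix at each frame, as a single-pixel camera does. Some variation is necessary in this regime: with a fixed matrix and $n<S$, even the genie has unobservable modes.

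\section{Analyzing the Residual Step}
\label{analysis}

Our first lemma says that $z_b^k$ is the signal plus Gaussian noise, with a variance set by the error of $\xhat_b^k$. It makes no assumption on how well the filter did earlier. In the analysis we allow each label to contain a fixed number of further entries, called {\em side inputs}. These are bounded functions of side information, rounded in the same way.

\begin{lemma}
\label{block}
Fix $\ell$ and $k$, and condition on the signal and the side inputs. Cut each block $b\ge1$ with $k-L\le b\le k$ into $J$ {\em cells} of equal duration. Suppose that the masked signal equals a constant vector $x_{b,c}$ on cell $c$, with $\|x_{b,c}\|^2\le\mu_2+1$. Put $\xbar_b:=J^{-1}\sum_cx_{b,c}$.

On an extension of the probability space there are independent $m\times L$ standard Gaussian matrices $G_b$ with the following property. For small $\eps_1>0$ and $m\ge m_0(J,\eps_1)$, with probability at least $1-e^{-c_1m}$, for each of these blocks $b$ and each step $j$ that visits it,
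\begin{enumerate}
\item $\|\xhat_b^j-\Pi_j\xbar_b\|\le\eps_1$;
\item $\|z_b^j-\xbar_b-G_bv_b^j\|\le C_1\eps_1$ for some random $v_b^j\in\mathbb R^L$ with
\[
\Big|\delta_b\|v_b^j\|_2^2-\sigma^2-\ell^{-2}-J^{-1}\sum_c\|x_{b,c}-\xhat_b^j\|^2\Big|\le C_1\eps_1 .
\]
\end{enumerate}
The constants $c_1>0$ and $C_1$, and the allowed range of $\eps_1$, do not depend on $J$. Also, $C_1$ does not depend on $\eps_1$. No constant depends on $k$ or on the signal values.
\end{lemma}

The proof is in Appendix \ref{pfblock}. The lemma reduces the filter to a scalar problem in which the SNR varies along the window.

\begin{definition}[Define $M_s$, $\I$, $C$, $D$]
A {\em profile} is a bounded measurable function $s\ge0$ on $\mathbb R$. Observe the increments $dZ^s=sX\,du+\sqrt s\,dB$, where $B$ is an independent Brownian motion. Let $M_s(u)$ be the MMSE of $X(u)$ given $\Theta$ and all of $Z^s$. For compactly supported $s$ put $\I(s):=I(X;Z^s\mid\Theta)$. The filtering error, smoothing error and information rate at constant SNR $\gamma$ are
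\[
C(\gamma):=M_{\gamma1_{(-\infty,0]}}(0),\qquad D(\gamma):=M_\gamma(0),\qquad \iota(\gamma):=\gamma C(\gamma)/2 .
\]
\end{definition}

\begin{lemma}
\label{scalar}
The following hold for compactly supported profiles.
\begin{enumerate}
\item If $s\le\tilde s$, then $M_{\tilde s}\le M_s\le\mu_2$. Also $|M_s(u)^{1/2}-M_s(v)^{1/2}|\le\omega(|u-v|)$.
\item The map $s\mapsto M_s$ is uniformly continuous from $L^1$ to $L^\infty$.
\item If $s\le\tilde s$, then $\frac12\int(\tilde s-s)M_{\tilde s}\le\I(\tilde s)-\I(s)\le\frac12\int(\tilde s-s)M_s$.
\item $\lim_{W\to\infty}\I(\gamma1_{[0,W]})/W=\iota(\gamma)=\frac12\int_0^\gamma D$, and $\I(s)\ge\int\iota(s(u))\,du$.
\end{enumerate}
\end{lemma}

Put $s_-:=\alpha/(\sigma^2+\mu_2)$, $s_+:=\alpha/\sigma^2$, and
\[
g(e):=\frac\alpha2\log\Big(1+\frac e{\sigma^2}\Big),\qquad
\psi(\gamma):=\frac\alpha2\Big(\log\frac\alpha{\sigma^2\gamma}+\frac{\sigma^2\gamma}\alpha-1\Big).
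\]
Then (\ref{formula}) says that $g(\Err_*)=\phi(\alpha):=\min_\gamma[\iota(\gamma)+\psi(\gamma)]$. The slope of $\iota$ lies in $[0,\mu_2/2]$, and that of $\psi$ is $(\sigma^2-\alpha/\gamma)/2$. So the minimum is attained in $[s_-,s_+]$, and $\phi$ and $\Err_*$ are continuous in $\alpha$.

For a window length $W$ and an extra SNR $\lambda\ge0$, define
\begin{equation}
F(W,\lambda):=\inf_{s:[0,W]\to[s_-,s_+]}\Big[\I\big((\lambda+s)1_{[0,W]}\big)+\int_0^W\psi(s(u))\,du\Big].
\label{potential}
\end{equation}

\begin{lemma}
\label{window}
The infimum in (\ref{potential}) is attained by a continuous $s$ whose error $e_{W,\lambda}:=M_{(\lambda+s)1_{[0,W]}}$ satisfies
\begin{equation}
s(u)\big(\sigma^2+e_{W,\lambda}(u)\big)=\alpha,\qquad0\le u\le W .
\label{fixed}
\end{equation}
Fix one such minimizer for each $(W,\lambda)$. Then
\begin{enumerate}
\item $F(W,0)\ge W\phi(\alpha)$, and $F(W,0)/W\to\phi(\alpha)$;
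\item $F(W,\lambda)-F(W,\lambda-d)\ge\frac d2\int_0^We_{W,\lambda}$ for $0\le d\le\lambda$;
\item for each $\eps>0$ there is a dyadic rational $W$ with $e_{W,0}(W)\le\Err_*+\eps$.
\end{enumerate}
\end{lemma}

Lemmas \ref{scalar} and \ref{window} are proved in Appendix \ref{pfscalar}.

\section{Error Stability and Optimality}
\label{stability}

By Lemma \ref{block}, an error $e$ produces back-projections with SNR about $\alpha/(\sigma^2+e)$. A solution of (\ref{fixed}) therefore reproduces itself. Moving the window by one short block changes the errors very little, so any slack in $\alpha$ lets the profile travel with the window. This holds for every solution, including the global minimizer of (\ref{potential}). The gradual start-up puts the filter at least as high as that profile from the beginning.

\subsection{The Stability Result}

Call a sequence $p_m$ {\em negligible} if it decays faster than every power of $m$ and has the following further property. Whenever $\E\exp(a|X(0)|^\beta)<\infty$ for some $a>0$ and $\beta\in(0,2]$, we have $p_m\le\exp(-cm^{\beta/2})$ for some $c>0$ and all large $m$.

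\begin{lemma}
\label{travel}
Assume Signal Model \ref{general}. Let $W>0$ be dyadic, let $\lambda\ge0$, and let $s$ be positive and continuous on $[0,W]$. Suppose that $e:=M_{(\lambda+s)1_{[0,W]}}$ satisfies
\[
s(\sigma^2+e)<\alpha\quad\text{on }[0,W].
\]
For each $\eps>0$ there are a choice of side inputs and an $\ell_0$ such that the following holds for each $\ell\ge\ell_0$, with a negligible $p_m$. For all large $m$ and all $K$, with probability at least $1-Kp_m$,
\[
\|x_t-\xhat_b^k\|^2\le e\big(W-(k-b)\eta\big)+\eps
\]
whenever $\ell L\le b\le k\le K$, $(k-b)\eta<W$, and frame $t$ is in block $b$ or $b+1$.

The side inputs of coordinate $i$ at step $k$ use only $\Theta_i$ and a scalar observation $Z_i^\lambda$ of $X_i$, with independent noise, over the $W$ time units before block $k$. None are needed if $\Theta\equiv0$ and $\lambda=0$.
\end{lemma}

The proof is in Appendix \ref{pftravel}. Apply Lemma \ref{window}(3) with a rate $\alpha_0<\alpha$ close to $\alpha$. By (\ref{fixed}), the resulting profile satisfies the hypothesis of Lemma \ref{travel}. Take $b=k$ there. Projecting on the ball of radius $\ell$ does not increase the error, because the proof also gives $\|x_t\|^2\le\mu_2+1$. This proves the following.

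\begin{theorem}[Stability without a signal model]
\label{stable}
Assume Signal Model \ref{general} with $\Theta\equiv0$, and let $\eps>0$. For every sufficiently large $\ell$ there is a negligible $p_m$ such that, for all large $m$ and all $T\ge1$, the filter of Sec.~\ref{filter} satisfies
\[
\Pr\big(\|x_t-\xhat_t\|^2\le\Err_*+\eps\ \text{ for all $t$ with }\ell^2<th\le T\big)\ \ge\ 1-Tp_m .
\]
\end{theorem}

The next theorem shows that a filter with full knowledge of the model and unlimited computation does no better. It concerns the plain model (\ref{obs}), without a start-up phase.

\begin{theorem}[Exact steady-state MMSE]
\label{exact}
Under Signal Model \ref{general}, $\lim_{m\to\infty}\Err_m=\Err_*$.
\end{theorem}

The proof is in Appendix \ref{pfexact}.

\subsection{Discussion}

The function $\iota+\psi$ is the static replica potential, with mutual information replaced by information rate. Static AMP stops at the first critical point of that potential. The filter here approaches the global minimum, whether or not other local minima exist.

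Theorem \ref{stable} covers $e^{cm}$ frames for sub-Gaussian signals. It covers $e^{c\sqrt m}$ frames for Signal Model \ref{walk}, whose nonzero values have a Laplace law. For an infinite horizon, repeat the start-up every $m$ time units. Since the output is bounded, the long-run average MSE is then at most $\Err_*+\eps+o(1)$.

Independence of the coordinates enters the stability proof only through three empirical conditions, (T1)--(T3) in Appendix \ref{pftravel}. Any {\em deterministic} sequence that meets them at every step has the same guarantee, with $p_m=e^{-cm}$.

The results are asymptotic. The required $\ell$ depends on the signal law and on $\eps$, and histogram regression needs a very large $m$. We do not analyze KF-CS itself. We also do not claim that a fast filter can reach $\Err_*$ without the gradual start-up.

\section{Comparison with the Genie-Aided KF}
\label{genie}

Consider Signal Model \ref{walk}, and let $\Err_*$ denote (\ref{formula}) without side information. If $\Theta$ is the support indicator, the conditional mean is the genie-aided KF. Its limiting error $\Err_{GA}$ is therefore (\ref{formula}) with $C$ replaced by
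\begin{equation}
C_{GA}(\gamma)=\frac\rho{\sqrt\gamma}\int_0^\infty\tanh(a\sqrt\gamma)\,\mu e^{-\mu a}\,da .
\label{cga}
\end{equation}
Indeed, the scalar error at age $a$ solves $\dot P=1-\gamma P^2$ with $P(0)=0$.

Choose the units of time and amplitude so that $\alpha=\rho$. Then $\mu=S_a/n$.

\begin{theorem}[Price of an unknown support]
\label{price}
Fix $\kappa,\varsigma>0$. Let $\rho\to0$ with $\alpha=\rho$, $\sigma^2=\rho\varsigma^2$ and $(S_a/n)\log(m/S)=\kappa$. Then
\[
\frac{\sigma^2+\Err_{GA}}\rho\to\min_{\gamma>0}\frac{\exp(\gamma\varsigma^2+\sqrt\gamma-1)}\gamma,
\qquad
\frac{\sigma^2+\Err_*}{\sigma^2+\Err_{GA}}\to e^{2\kappa}=\Big(\frac mS\Big)^{2S_a/n}.
\]
\end{theorem}

The proof is in Appendix \ref{pfprice}. The quantity $\sigma^2+\Err$ is the variance of the error in predicting a new measurement. To bring it within a factor $1+\eps$ of the genie's, the number of measurements per frame that is asymptotically necessary and sufficient is
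\[
n=\frac{2S_a\log(m/S)}{\log(1+\eps)} .
\]
No term proportional to $S$ appears. The loss grows smoothly with $\kappa$, with no breakdown at any finite value.

\section{Conclusions and Future Work}
\label{conclusions}

We determined the steady-state causal MMSE of dynamic CS for slowly changing stationary signals, and its ratio to the genie's benchmark in the sparse limit. We showed that a filter with linear cost and no signal model approaches this error and holds it over very long horizons. Natural next steps are structured matrices such as partial Fourier matrices, regression steps that work at moderate $m$, and the complexity of starting with all columns switched on.

\appendix

\subsection{Proof of Lemma \ref{block}}
\label{pfblock}

{\em Held-out groups.} The group used at step $j$ has not been used before, so it is independent of $\Pi_j$. The rank of $\Pi_j$ is at most the number of labels, a constant. For $\|q\|=1$, the quantity $\langle q,(m/\tilde N)\tilde A'\tilde y\rangle$ is an average of $\tilde N$ independent products of two Gaussians of bounded variance. Each cell supplies a fraction $1/J+o(1)$ of the group, so the mean is $\langle q,\xbar_b\rangle+o(1)$. Bernstein's inequality, applied to an orthonormal basis of the range of $\Pi_j$, gives claim 1.

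Now fix a block and drop its index. Number its visits $1,\dots,L$, and write $\approx$ for equality up to $O(\eps_1)$, with constants independent of $J$. Claim 1 shows that each $\xhat^l$ is bounded and that
\begin{equation}
\langle\xbar-\xhat^l,\xhat^l\rangle\approx0 .
\label{calib}
\end{equation}

{\em Conditioning.} The filter depends on the block's main matrix $A$ only through the products
\[
Ax_1,\dots,Ax_J,\ A\xhat^1,\ A'r^1,\ \dots,\ A\xhat^L,\ A'r^L,
\]
in this order, where $x_1,\dots,x_J$ are the cell values. Euclidean Gram--Schmidt turns the right factors into $q_1,\dots,q_{J+L}$ and the residuals into $p_1,\dots,p_L$. If a right factor lies in the span of its predecessors, choose a new orthogonal direction by a fixed rule. Write $\prec$ for the order of appearance.

First reveal all randomness other than the main matrices of the blocks in the lemma. Then reveal the vectors $Aq_i$ and $A'p_j$, for all these blocks, in the order in which they are needed. Each direction is determined by what has been revealed. By induction, the compression of each matrix to the orthogonal complements of its revealed directions remains i.i.d.\ Gaussian, independently across blocks.

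Let $U_i$ be the part of $Aq_i$ orthogonal to the $p_j\prec q_i$, plus independent $\n(0,1/m)$ components along those $p_j$. Define $V_j$ from $A'p_j$ in the same way. Each of these vectors is $\n(0,I/m)$ given everything before it. So they are all independent, and independent of the noise and of the vectors $\zeta$. By orthogonality,
\[
Aq_i=U_i+\sum_{p_j\prec q_i}(V_j'q_i-p_j'U_i)p_j,\qquad
A'p_j=V_j+\sum_{q_i\prec p_j}(p_j'U_i-V_j'q_i)q_i .
\]
Put $H_{ji}=p_j'U_i$ if $p_j\prec q_i$, and $H_{ji}=V_j'q_i$ otherwise. These are components of fresh Gaussian vectors along earlier orthonormal directions, so they are i.i.d.\ $\n(0,1/m)$. Put $\mathcal U=\sum_iU_iq_i'$ and $\mathcal V=\sum_jV_jp_j'$. Let $P_l$ be the projection on the span of $r^1,\dots,r^{l-1}$. The two identities give
\begin{align}
\|A\xhat^l-\mathcal U\xhat^l-P_l\mathcal V'\xhat^l\|&\le\|H\|_2\|\xhat^l\|,\label{right}\\
\|A'r^l-\mathcal Vr^l-\mathcal U'r^l\|&\le\|H\|_2\|r^l\|.\label{left}
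\end{align}

{\em Concentration.} A chi-square bound gives $\Pr(\|H\|_2>\eps_1)\le2^{L(J+L)/2}e^{-\eps_1^2m/4}$.

We have $Ax_c=\mathcal Ux_c$ exactly, and the numbers $q_i'x_c$ depend only on the signal. Hence the rows of the matrix
\[
[\sqrt mU_1,\dots,\sqrt mU_{J+L},\ y,\ \zeta^1,\dots,\zeta^L]
\]
are independent centered Gaussians, whose covariances have spectral norm at most $\mu_2+\sigma^2+2$. By Bernstein's inequality and a $1/4$-net \cite{vershynin}, its Gram matrix divided by $m$ is within $\eps_1$ of its mean in spectral norm, except with probability $2\cdot9^{J+2L+1}e^{-cm}$. Here $c$ does not depend on $J$, and the prefactors are absorbed by taking $m\ge m_0$. On this event, for $q$ in the span of the $q_i$ with $\|q\|$ bounded,
\begin{equation}
\begin{gathered}
\mathcal U'\mathcal Uq\approx\delta q,\qquad\mathcal U'y\approx\delta\xbar,\qquad\|y\|^2\approx\delta\Big(\sigma^2+J^{-1}\sum_c\|x_c\|^2\Big),\\
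\mathcal U'\zeta^l\approx0,\qquad\langle y,\zeta^l\rangle\approx0,\qquad\langle\zeta^j,\zeta^l\rangle\approx\delta1_{j=l}.
\end{gathered}
\label{gram}
\end{equation}

{\em Induction over the visits.} We claim that
\begin{equation}
r^l\approx y-\mathcal U\xhat^l+\zeta^l/\ell,\qquad z^l\approx\xbar+\delta^{-1}\mathcal Vr^l .
\label{ind}
\end{equation}
Assume this for the visits before $l$. By (\ref{gram}), $\langle r^i,\zeta^j\rangle\approx(\delta/\ell)1_{i=j}$ for $i,j<l$. Testing against $\sum_ja_j\zeta^j$ gives, for small $\eps_1$,
\[
\Big\|\sum_{j<l}a_jr^j\Big\|\ge\frac{\sqrt\delta}{4\ell}\|a\|_2 .
\]
By (\ref{corr}), (\ref{ind}) and (\ref{calib}), for $j<l$,
\[
\langle\pi,r^j\rangle\approx\delta\langle\xbar-\xhat^l,\xhat^l\rangle+\langle\mathcal Vr^j,\xhat^l\rangle\approx\langle P_l\mathcal V'\xhat^l,r^j\rangle .
\]
The last two displays imply $\pi\approx P_l\mathcal V'\xhat^l$. Now (\ref{res}) and (\ref{right}) give the first part of (\ref{ind}). Then (\ref{gram}) gives
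\[
\mathcal U'r^l\approx\delta(\xbar-\xhat^l),\qquad
\|r^l\|^2\approx\delta\Big(\sigma^2+\ell^{-2}+J^{-1}\sum_c\|x_c-\xhat^l\|^2\Big),
\]
and (\ref{left}) gives the second part. The induction has only $L$ stages and uses no approximation from any other block. Claim 2 follows with $G=\sqrt m[V_1,\dots,V_L]$ and $v^l=(p_j'r^l)_{j\le L}/(\delta\sqrt m)$. $\blacksquare$

\subsection{Proofs of Lemmas \ref{scalar} and \ref{window}}
\label{pfscalar}

We use two published identities for a finite-energy input observed in white Gaussian noise at SNR $\gamma$. The mutual information equals $\gamma/2$ times the integrated causal MMSE \cite{duncan}. Its derivative in $\gamma$ equals half the integrated noncausal MMSE \cite{gsv}. Both can be applied under a conditional law. Also, the sum of two observations $Z^s$ and $Z^d$ with independent noises is sufficient for $X$, and is an observation with profile $s+d$.

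{\em Proof of Lemma \ref{scalar}.} Claim 1 follows from the last fact and the triangle inequality.

For claim 2, by passing through $\max(s,\tilde s)$ we may assume $d:=\tilde s-s\ge0$. Replace $Z^d$ by its noise part. The relative entropy between the two laws of $(X,\Theta,Z^s,Z^d)$ is $\frac{\mu_2}2\int d$. By Pinsker's inequality, their total variation distance is at most $\Delta:=\frac12(\mu_2\int d)^{1/2}$. Clip the optimal estimator for the first law to $[-R,R]$ and use it under the second. This gives
\[
M_s(u)^{1/2}\le\big(\E X(0)^21_{|X(0)|>R}\big)^{1/2}+\big(M_{\tilde s}(u)+4R^2\Delta\big)^{1/2}.
\]
Take $R$ large and then $\Delta$ small.

The derivative identity, conditional on $(\Theta,Z^s)$, gives
\[
\I(s+d)-\I(s)=\frac12\int_0^1\!\int d(u)\,M_{s+ad}(u)\,du\,da .
\]
This implies claim 3.

For claim 4, apply both identities to $\gamma1_{[0,W]}$. Stationarity and martingale convergence give the two expressions for the limit. Next let $s_j=\min(s,ja)$ for a small $a>0$. By claim 3,
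\[
\I(s_j)-\I(s_{j-1})\ge\tfrac12D(ja)\int(s_j-s_{j-1}).
\]
Sum over $j$ and let $a\to0$. $\blacksquare$

{\em Proof of Lemma \ref{window}.} Let $\Phi(s)$ be the bracket in (\ref{potential}), and put $\Psi s:=\alpha/(\sigma^2+M_{(\lambda+s)1_{[0,W]}})$. This function takes values in $[s_-,s_+]$. Lemma \ref{scalar}(2,3), applied through $\max(s,\tilde s)$, gives uniformly
\[
\I(\tilde s)-\I(s)=\tfrac12\int(\tilde s-s)M_s+o\Big(\int|\tilde s-s|\Big).
\]
So the gradient of $\Phi$ is $\frac\alpha2(1/\Psi s-1/s)$. As $a\downarrow0$, uniformly in $s$,
\[
\Phi\big(s+a(\Psi s-s)\big)\le\Phi(s)-\frac{a\alpha}{2s_+^2}\int_0^W(\Psi s-s)^2+o(a).
\]
Thus every minimizing sequence has $\Psi s_j-s_j\to0$ in $L^2$. The functions $\Psi s_j$ are equicontinuous by Lemma \ref{scalar}(1), so a subsequence converges uniformly to some $s$. Along it $s_j\to s$ in $L^1$. Hence $s$ is a minimizer and $\Psi s=s$, which is (\ref{fixed}).

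Claim 1 follows from Lemma \ref{scalar}(4), with a constant profile for the upper bound. For claim 2, use the minimizer for $\lambda$ as a competitor for $\lambda-d$, and apply Lemma \ref{scalar}(3).

For claim 3, restrict the minimizer $s$ for $(W,0)$ to $[0,W-d]$. Lemma \ref{scalar}(3) and (\ref{fixed}) give
\[
F(W,0)-F(W-d,0)\ge\int_{W-d}^W\Big[\tfrac12s\,e_{W,0}+\psi(s)\Big]=\int_{W-d}^Wg(e_{W,0}).
\]
Choose a dyadic $d$ so small that every $M_s$ varies by at most $\eps/2$ on intervals of length $d$. If claim 3 failed at all $W=jd$, summing would give $F(jd,0)\ge jd\,g(\Err_*+\eps/2)$. This contradicts claim 1. $\blacksquare$

\subsection{Proof of Lemma \ref{travel}}
\label{pftravel}

It suffices to prove the bound with $2\eps$ in place of $\eps$, for small $\eps$. We choose, in this order, scalar estimators, $\ell$, a tolerance $\eps_1$, a tolerance $\eps_2\le1/\ell$, and $J$ with $\omega(\eta/J)^2\le\eps_2^2/2$. The notation $o_\ell(1)$ denotes quantities that vanish as $\ell\to\infty$, uniformly in the later choices.

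{\em Scalar estimators.} By Lemma \ref{scalar}(2), there is a positive step function $\tilde s$ close to $s$, constant on dyadic intervals open on the left, such that on $[0,W]$
\begin{equation}
\tilde s(\sigma^2+e+2\eps)\le\alpha,\qquad M_{(\lambda+\tilde s)1_{[0,W]}}\le e+\eps/8 .
\label{slack}
\end{equation}
A conditional mean can be approximated in $L^2$ by a bounded Lipschitz function of finitely many generating variables. By mean-square continuity, finitely many such functions serve all $u\in[0,W]$. For each $u$, one of them, $f_u$, estimates $X(u)$ with MSE at most $e(u)+\eps/4$. Its arguments are finitely many dyadic increments of $Z^{\tilde s}$ and a vector $\theta$. The entries of $\theta$ are arctangents of samples of $\Theta$ and of increments of $Z^\lambda$ in $[0,W]$. The side inputs $\theta_i$ at step $k$ are these variables for coordinate $i$, with the time origin moved to $(k-1)\eta-W$.

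Put $u_{k,b}:=W-(k-b)\eta$. Call block $b$ {\em active at step $k$} if $1\le b\le k$ and $u_{k,b}>0$. For the blocks active at step $k-1$, put $\tau_b:=1/(\eta\tilde s(u_{k-1,b}))$. The increment of $Z^{\tilde s}$ over such a block is $z_b/\tau_b$, where $z_b$ is the block average of $X$ plus independent $\n(0,\tau_b)$ noise. For large $\ell$ we may therefore regard $f_u$ as a function of $((z_b)_b,\theta)$. Its supremum and its Euclidean Lipschitz constant are bounded independently of $\ell$.

{\em Typical signals.} Let $x_{b,c}$ be the masked signal at the first frame of cell $c$, and define $\xbar_b$ as in Lemma \ref{block}. Let $\mathcal T_k$ be the following event, which depends only on the signal and the side inputs.
\begin{itemize}
\item[(T1)] $\|x_t\|^2\le\mu_2+1$ for all frames in blocks $k-L,\dots,k+1$.
\item[(T2)] $\|x_t-x_j\|^2\le\omega(|t-j|h)^2+\eps_2^2/2$ for all pairs of these frames.
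\item[(T3)] For each $b$ active at step $k$, with $u=u_{k,b}$,
\[
\frac1m\sum_{i\text{ mature}}\E_\chi\Big(\xbar_{b,i}-f_u\big((\xbar_{a,i}+\sqrt{\tau_a}\chi_a)_a,\theta_i\big)\Big)^2+\frac1m\sum_{i\text{ not mature}}\xbar_{b,i}^2\le e(u)+\frac\eps2 .
\]
Here $a$ runs over the blocks active at step $k-1$, and the $\chi_a$ are independent standard Gaussians.
\end{itemize}
For a mature coordinate, $\xbar_{a,i}$ is within $\omega(\eta)$ in $L^2$ of the block average of $X_i$, and of its value at either end of the block. At most $m/\ell+1$ coordinates are switched on but not mature. Hence the left side of (T3) has mean at most $e(u)+\eps/4+o_\ell(1)+O(1/m)$.

Thus $\mathcal T_k$ fails only if one of $O(m^2)$ averages of $m$ independent terms exceeds its mean by a fixed amount. Each term is bounded by a constant times one plus a finite sum of squared values of $X_i$. By Rosenthal's inequality, the probability decays faster than every power of $m$. Under the tail condition the terms are sub-Weibull of order $\beta/2$, and a fixed deviation of their average has probability $O(\exp(-cm^{\beta/2}))$ \cite{kuchibhotla}. So $\sup_k\Pr(\mathcal T_k^c)$ is negligible.

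{\em One step.} Let $\mathcal G_k$ be the event that
\[
\|\xbar_b-\xhat_b^k\|^2\le e(u_{k,b})+\eps\quad\text{for all $b$ active at step $k$}.
\]
The event $\mathcal G_0$ is vacuous. We show that, conditional on any signal and side inputs in $\mathcal T_k$,
\begin{equation}
\Pr(\mathcal G_{k-1}\setminus\mathcal G_k)\le e^{-cm}.
\label{onestep}
\end{equation}
For $k\le L$ no coordinate is mature, so $\xhat_b^k=0$ and (T3) implies $\mathcal G_k$. Let $k>L$. We first work under the law $Q$ in which the measurements of blocks $k-L,\dots,k$ are generated from the cell values $x_{b,c}$. Lemma \ref{block} applies under $Q$.

On its event and on $\mathcal G_{k-1}$, (T2) gives, for $a$ active at step $k-1$,
\[
\delta_a\|v_a^{k-1}\|_2^2\le\sigma^2+e(u_{k-1,a})+\eps+o_\ell(1)+C_1\eps_1 .
\]
By (\ref{slack}), $\|v_a^{k-1}\|_2^2\le\tau_a$ once $\ell$ is large, $\eps_1$ is small and $m$ is large.

Take a finite $\eps_1$-net of the set $\{(v_a)_a:\|v_a\|_2^2\le\tau_a\text{ for all }a\}$. For $v$ in the net, let $f_u^v$ be $f_u$ averaged over independent $\n(0,\tau_a-\|v_a\|_2^2)$ perturbations of its arguments $z_a$. Let $\tilde x^v$ have entries
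\[
f_u^v\big((\xbar_{a,i}+(G_av_a)_i)_a,\theta_i\big)
\]
on the mature coordinates, and zero elsewhere. By Jensen's inequality and (T3), $\E_Q\|\xbar_b-\tilde x^v\|^2\le e(u)+\eps/2$. The $m$ squared errors are independent, and the $i$th lies in an interval of length $O(1+|\xbar_{b,i}|)$. By Hoeffding's inequality and (T1), except with exponentially small probability,
\[
\|\xbar_b-\tilde x^v\|^2\le e(u)+\eps/2+\eps_1
\]
for all net points and all active $b$. We may likewise assume $\|G_a\|_2\le2\sqrt m$.

Choose the net point nearest to $(v_a^{k-1})_a$. By Lemma \ref{block}(2), replacing $\xbar_a+G_av_a$ by $z_a^{k-1}$ changes $\tilde x^v$ by $O(\eps_1)$. Now round and clip the arguments as in the labels. Rounding moves each argument vector by $O(L^{-1/2})$. Since $\|z_a^{k-1}\|^2=O(1/\eta)=O(L)$, clipping affects a fraction $O(L^{-2})$ of the coordinates. The result is within $o_\ell(1)+O(\eps_1)$ of $\tilde x^v$, and it lies in the range of $\Pi_k$. So Lemma \ref{block}(1) gives
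\[
\|\xbar_b-\xhat_b^k\|\le\|\xbar_b-\Pi_k\xbar_b\|+\eps_1\le\sqrt{e(u)+\eps/2+\eps_1}+o_\ell(1)+O(\eps_1)\le\sqrt{e(u)+\eps}.
\]
Thus $Q(\mathcal G_{k-1}\setminus\mathcal G_k)\le e^{-c_2m}$ for large $m$, with $c_2$ independent of $J$ and $\eps_2$.

We return to the true conditional law $P$. Given the matrices, it shifts the mean of each of at most $2\alpha\ell m$ measurements by $a_j'd_j$. Here $a_j$ is the sensing row, and $\|d_j\|\le\eps_2$ by (T2). For $\eps_2\le\sigma/2$,
\[
\E_Q\Big(\frac{dP}{dQ}\Big)^2=\E\exp\Big(\sum_j\frac{(a_j'd_j)^2}{\sigma^2}\Big)=\prod_j\Big(1-\frac{2\|d_j\|^2}{\sigma^2}\Big)^{-1/2}\le e^{4\alpha\ell m\eps_2^2/\sigma^2}.
\]
Choose $\eps_2$ with $4\alpha\ell\eps_2^2/\sigma^2\le c_2/2$. The Cauchy--Schwarz inequality gives (\ref{onestep}) with $c=c_2/4$.

By a union bound, all $\mathcal T_k$ and $\mathcal G_k$ with $k\le K$ hold with probability at least $1-Kp_m$. On this event, (T2) gives $\|x_t-\xbar_b\|=o_\ell(1)$ for the frames in the statement, because no coordinate is masked from block $\ell L$ on. $\blacksquare$

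\subsection{Proof of Theorem \ref{exact}}
\label{pfexact}

All information quantities and conditional laws in this proof are also conditional on the paths $\Theta_i$. A {\em seed} is an auxiliary stream of masked measurements of $\X$, with its own matrices and noise, over a start-up phase of length $\ell^2$. Given a seed, we can run the filter on it and then continue on the data (\ref{obs}). By the Gaussian entropy bound, a seed carries at most $m\ell^2g(\mu_2)$ nats about $\X$, also conditionally on other observations. Over a fixed horizon, the bound of Lemma \ref{travel} holds in expectation up to $o(1)$, after projection on the ball of radius $\ell$.

{\em Lower bound.} Let $Y$ be the data up to time $T$. The MMSE of $x_t$ given $\mathcal D_{t-1}$ has limit superior at most $(\Err_m^{1/2}+\omega(h))^2$. The chain rule and the Gaussian entropy bound give
\begin{equation}
\limsup_{T\to\infty}\frac{I(\X;Y)}{mT}\le g\big((\Err_m^{1/2}+\omega(h))^2\big).
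\label{infoup}
\end{equation}
We now bound the left side from below.

Fix $\alpha_0<\alpha$, $\Lambda>0$, $\eps>0$ and positive integers $W,R$. Put $d=\Lambda/R$. Apply Lemma \ref{window} at rate $\alpha_0$, and let $\bar e_j$ be the average of $e_{W,jd}$ over $[0,W]$. Its claims 1 and 2, with the constant competitor $\alpha_0/\sigma^2$ at which $\psi$ vanishes, give
\begin{equation}
\frac d2\sum_{j=1}^R\bar e_j\le\frac{\I\big((\Lambda+\alpha_0/\sigma^2)1_{[0,W]}\big)}W-\phi(\alpha_0).
\label{area}
\end{equation}
Choose $\ell$ large enough for Lemma \ref{travel} to apply to all $R$ profiles. We may also assume that each $e_{W,jd}$ is at most $\bar e_j+\eps$ at some multiple of $\eta$ in $(0,W]$.

Divide time into periods of length $P$, rounded to a whole number of frames, and let $T$ be a multiple of the period. Let $\xi$ consist of one seed at the start of each period. Let $\mathbf Z^\lambda$ be the scalar observations of all coordinates on $[0,T]$. Restart the filter in each period. By Lemma \ref{travel}, the MMSE of $\X(u)$ given $(Y,\xi,\mathbf Z^{jd})$ is at most $\bar e_j+2\eps+o(1)$ per coordinate, except in the first $\ell^2+1$ and last $W+1$ time units of a period. There, and for $j=0$, it is at most $\mu_2$. The upper bound in Lemma \ref{scalar}(3) holds for vector processes and conditional laws, with the same proof. Summing it over the $R$ increments of SNR gives
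\[
\frac{I(\X;\mathbf Z^\Lambda\mid Y,\xi)}{mT}\le\frac{d\mu_2}2+\frac d2\sum_{j=1}^R\bar e_j+\Lambda\eps+O(1/P)+o(1),
\]
where $o(1)\to0$ as $m\to\infty$, uniformly in $T$. By the chain rule,
\[
I(\X;Y)\ge I(\X;\mathbf Z^\Lambda)-I(\X;\mathbf Z^\Lambda\mid Y,\xi)-I(\X;\xi\mid Y).
\]
The first term on the right is at least $mT\iota(\Lambda)$ by Lemma \ref{scalar}(4). The last is $O(mT/P)$.

Combine these bounds with (\ref{infoup}) and (\ref{area}). Let $T\to\infty$, $m\to\infty$, $P\to\infty$, $\eps\to0$, $R\to\infty$ and $W\to\infty$, in this order. We get
\[
\liminf_mg(\Err_m)\ge\phi(\alpha_0)-\big[\iota(\Lambda+\alpha_0/\sigma^2)-\iota(\Lambda)\big].
\]
The bracket is at most $\alpha_0D(\Lambda)/(2\sigma^2)$. Averaging the scalar observation over an interval of length $\Lambda^{-1/2}$ shows that $D(\Lambda)\to0$. Let $\Lambda\to\infty$ and $\alpha_0\uparrow\alpha$. Since $\phi(\alpha)=g(\Err_*)$, we obtain $\liminf_m\Err_m\ge\Err_*$.

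{\em Upper bound.} We replace the seed by a sample from its posterior. Fix $\eps$ and a large $\ell$. Let $\xi$ be one seed at time zero, together with the filter's random vectors $\zeta$. Let $Y_b$ be the data of block $b$. For an integer $K$,
\[
\sum_{k=\ell L}^{\ell L+K-1}I(\xi;Y_{k+1}\mid Y_{\le k})\le I(\xi;\X)\le m\ell^2g(\mu_2).
\]
Choose $k$ whose term $I_k$ is at most $m\ell^2g(\mu_2)/K$. By Lemmas \ref{window} and \ref{travel}, the output $\xhat=\xhat(\xi,Y_{\le k})$ has MSE at most $\Err_*+\eps+o(1)$ at each frame of block $k+1$.

Draw $\tilde\xi$ from the conditional law of $\xi$ given $Y_{\le k+1}$, using independent randomness, and put $\tilde x:=\xhat(\tilde\xi,Y_{\le k})$. For each scalar measurement $(a_j,y_j)$ of block $k+1$, taken at frame $t(j)$, put
\[
r_j:=y_j-a_j'\tilde x,\qquad v_j:=\sigma^2+\|x_{t(j)}-\tilde x\|^2 .
\]
The pairs $(\tilde\xi,Y_{\le k+1})$ and $(\xi,Y_{\le k+1})$ have the same law. Hence $\E r_j^2\le\sigma^2+\Err_*+\eps+o(1)$.

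Let $Q$ be the law that makes $\tilde\xi$ and $Y_{k+1}$ independent given $(\X,Y_{\le k})$, with unchanged conditional marginals. The relative entropy of the true law with respect to $Q$ is
\[
I(\tilde\xi;Y_{k+1}\mid\X,Y_{\le k})\le I(\tilde\xi;\X,Y_{k+1}\mid Y_{\le k})=I_k .
\]
Under $Q$, the $r_j$ are conditionally independent and $\n(0,v_j)$. Since $(1+2x)^{-1/2}\le e^{-x+x^2}$ for $x\ge0$, for any $\vartheta>0$ we have
\[
\E_Q\exp\sum_j\big(\vartheta v_j-\vartheta^2v_j^2-\vartheta r_j^2\big)\le1 .
\]
The Donsker--Varadhan inequality now gives
\[
\sum_j\E v_j\le\sum_j\E r_j^2+\vartheta\sum_j\E v_j^2+I_k/\vartheta .
\]
There are $(\alpha\eta+o(1))m$ terms, and $\E v_j^2$ is bounded because $\|\tilde x\|\le\ell$. Take $\vartheta=K^{-1/2}$. Some frame $t$ of the block then has
\[
\E\|x_t-\tilde x\|^2\le\Err_*+\eps+O(K^{-1/2})+o(1).
\]
The estimate $\tilde x$ uses only the ordinary data up to the last frame of the block. Using it at that frame adds at most $\omega(\eta)$ to the root MSE, and $\Err_m$ is at most the resulting MSE. Let $m\to\infty$, $K\to\infty$, $\ell\to\infty$ and $\eps\to0$. $\blacksquare$

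\subsection{Proof of Theorem \ref{price}}
\label{pfprice}

Let $\Theta$ be the support indicator. Let $\iota$ and $\iota_{GA}$ be the information rates without and with it. Formula (\ref{formula}) reads
\[
(\sigma^2+\Err_*)/\rho=\min_\gamma\gamma^{-1}\exp\big(\gamma\varsigma^2+2\iota(\gamma)/\rho-1\big),
\]
and likewise for the genie. Put $\Lambda:=\log(1/\rho)$, so that $\mu=\kappa/\Lambda\to0$ and $\nu\sim\rho\kappa/\Lambda$. By (\ref{cga}), $2\iota_{GA}(\gamma)/\rho\to\sqrt\gamma$. Let $Z$ be the scalar observation at SNR $\gamma$. By the chain rule, $\iota-\iota_{GA}$ is the rate at which $Z$ carries information about $\Theta$. We show that for each $\gamma>0$
\begin{equation}
\iota(\gamma)-\iota_{GA}(\gamma)=\lim_{T\to\infty}T^{-1}I(\Theta;Z_{[0,T]})=(\kappa+o(1))\rho .
\label{supportrate}
\end{equation}
This suffices. Both normalized rates are monotone in $\gamma$ and have continuous limits, so they converge locally uniformly. Both objectives are at least $\gamma^{-1}e^{\gamma\varsigma^2-1}$, so the minimizers stay in a compact subset of $(0,\infty)$. Below, $H_2$ is the binary entropy.

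{\em Upper bound in (\ref{supportrate}).} Write $X(u)=B(u)-B(u-a(u))$, where $B$ is a Brownian motion independent of $\Theta$. Here $a(u)$ is the time since the latest addition, or zero off the support. Cut time into cells of length $d=1/\Lambda$. Let $\Gamma_j=1$ if $\Theta=1$ throughout cell $j$, and $\Gamma_j=0$ otherwise. Let $\tilde a(u)$ be the time since the start of the current run of cells with $\Gamma_j=1$, or zero outside such runs. Put $\tilde X(u)=B(u)-B(u-\tilde a(u))$.

We have $\tilde a\le a$. Moreover $a-\tilde a\le d\,\Theta$, unless a removal occurs in the rest of the current cell. Since $\E a=\rho/\mu$,
\[
\E(X(u)-\tilde X(u))^2=\E(a(u)-\tilde a(u))\le\rho d+\mu d\,\E a=2\rho d .
\]
Let $\Gamma$ consist of the $\Gamma_j$ in $[0,T]$ and the length of the run of ones just before time zero. That length has finite entropy. The law of $\tilde X$ on $[0,T]$ given $\Theta$ depends only on $\Gamma$. Compare the channel outputs for the inputs $X$ and $\tilde X$. Convexity of relative entropy gives
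\[
I(\Theta;Z_{[0,T]}\mid\Gamma)\le\frac\gamma2\int_0^T\E(X-\tilde X)^2\le\gamma\rho dT .
\]
Also $\Pr(\Gamma_0=1)\le\rho$ and $\Pr(\Gamma_1=0\mid\Gamma_0=1)\le\mu d$. By stationarity, $\Pr(\Gamma_1=1\mid\Gamma_0=0)\le\nu d$. The entropy rate of $(\Gamma_j)$ is at most $H(\Gamma_1\mid\Gamma_0)$, so the rate in (\ref{supportrate}) is at most
\[
d^{-1}\big[H_2(\nu d)+\rho H_2(\mu d)\big]+\gamma\rho d=(\kappa+o(1))\rho .
\]

{\em Lower bound in (\ref{supportrate}).} Put $P=\Lambda^{7/8}$ and $d=\Lambda^{3/4}$. The samples $\Theta(jP)$ form a Markov chain. By the chain rule, the rate is at least $P^{-1}I(\Theta(P);Z_{[0,P]}\mid\Theta(0))$.

Condition on $\Theta(0)=0$. Then $\Theta(P)=1$ has probability $p\sim\nu P$, because $\mu P\to0$. Guess that $\Theta(P)=1$ when
\[
V:=\frac{Z(P)-Z(P-d)}{\gamma d}
\]
exceeds $d^{1/4}$ in absolute value. An error requires one of four events.
\begin{enumerate}
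\item There is no addition, but $|V|>d^{1/4}$. This has probability at most $2\exp(-\gamma\Lambda^{9/8}/2)$.
\item The first addition falls in $[P-2d,P]$. This has probability at most $2\nu d$.
\item An addition is followed by a removal. This has probability at most $\nu\mu P^2$.
\item There is an addition before $P-2d$ and no removal, but $|V|\le d^{1/4}$. Given such a support path, $V$ is Gaussian with variance at least $d$. So this has probability at most $\nu Pd^{-1/4}$.
\end{enumerate}
The error probability $p_e$ is therefore $o(\nu P)$. By Fano's inequality, the rate is at least
\[
(1-\rho)P^{-1}\big[H_2(p)-H_2(p_e)\big]=(1+o(1))\nu\Lambda=(\kappa+o(1))\rho .\qquad\blacksquare
\]

\end{document}
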